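\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\xd}{x^{\dagger}}
\newcommand{\xiat}{x_{\alpha,n,i}^{\delta,\ell}}
\DeclareMathOperator{\Rg}{Rg}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{atheorem}{Theorem}[section]
\newtheorem{aproposition}[atheorem]{Proposition}
\newtheorem{alemma}[atheorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{aexample}[atheorem]{Example}

\title{A short convergence proof for the iterated Arnoldi-Tikhonov method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The iterated Arnoldi-Tikhonov method applies $i$ Tikhonov steps to a low-rank Krylov approximation of a discretized ill-posed problem. Bianchi, Donatelli, Furch\`i, and Reichel derived convergence rates for it, with an a posteriori parameter choice, from a theory in Hilbert spaces. This paper proves their rates in half a page, from H\"older's inequality and elementary linear algebra. For a fixed discretization, the error is $O((h+\delta)^{2i/(2i+1)})$, where $h$ bounds the error in the matrix and $\delta$ bounds the noise. An independent appendix treats their Hilbert space theorem. We give a short proof in the range of parameters where that theorem is valid. We also show that it fails for $i\ge2$ and small positive smoothness, and we correct its hypothesis.
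\end{abstract}

\section{Introduction}

Let $\X$ and $\Y$ be real Hilbert spaces, and let $T\colon\X\to\Y$ be a bounded linear operator whose pseudo-inverse $T^\dagger$ may be unbounded. The task is to approximate the least-squares solution $\xd=T^\dagger y$ of
\begin{equation}\label{eq:model}
Tx=y,\qquad y\in\operatorname{dom}(T^\dagger),
\end{equation}
from data $y^\delta$ that lie within a known distance $\delta$ of $y$. In computations, $T$ is first replaced by a large matrix. This matrix is then compressed, for instance by the Arnoldi process, and the compressed problem is regularized. Each of the three steps contributes to the error.

Ramlau and Reichel \cite{RR} estimated these contributions for the Arnoldi-Tikhonov method. They used work of Natterer \cite{Nat} for the discretization and work of Neubauer \cite{Neu} for the other two steps. Bianchi, Donatelli, Furch\`i, and Reichel \cite{BDFR} passed to the iterated Arnoldi-Tikhonov (iAT) method. Their regularization parameter is given by the rule of Raus \cite{Raus} and Gfrerer \cite{Gfr}, modified as in \cite{Neu} to allow for an inexact operator. Their main convergence result is \cite[Proposition~2]{BDFR}, together with \cite[Corollary~3]{BDFR}.\footnote{Statement numbers refer to the arXiv version of \cite{BDFR}.} It gives the rate $\delta^{2i/(2i+1)}$ for $i$ iterations on a fixed discretization, when the error in the matrix is of order $\delta$.

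The proof in \cite{BDFR} goes through a theorem in Hilbert spaces, \cite[Theorem~A.7]{BDFR}. That theorem rests on a perturbation expansion of the iterates, an analysis of an a priori parameter, an estimate for half-integer powers of resolvents, and arguments from \cite{KN,Neu}. A monotonicity result is then needed to reach the constants used in the method. The later analysis of the Golub-Kahan variant \cite{GK} refers to these proofs.

Our aim is to show that the main result needs none of these steps. The parameter rule fixes a moment of order $2i+1$ of the data, and the squared residual is the moment of order $2i$. H\"older's inequality therefore bounds the residual, and on a fixed discretization the residual controls the error. The outcome is Theorem~\ref{thm:main}, an explicit bound that holds once the error in the matrix is below its smallest positive singular value. It implies all the rates of \cite[Proposition~2 and Corollary~3]{BDFR}, and improves those stated for smoothness $\nu<1$. The tools are classical: the moment inequality \cite[Section~2.3]{EHN}, and the splitting along a null space used in the perturbation theory of pseudo-inverses \cite{Wed}.

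We also give a short treatment of \cite[Theorem~A.7]{BDFR}, which the main proof does not use. That theorem cannot be proved in full as printed, because it is false when $i\ge2$ and $0<\nu<i/(2i^2-2i+1)$. For $i\geq2$ and $\nu=1$, its hypothesis contains an undefined exponent. We prove the theorem in all other cases, and prove corrected statements in these two. The argument is based on differentiating the error with respect to the parameter. This device appears in \cite{Neu,BDFR} and underlies the monotone error rule \cite{HR,HKPRT}. It leads to a quasi-optimality inequality of a type known from Raus and H\"amarik \cite{RH07,RH12}; see also Jin and Math\'e \cite{JM}. For that inequality we offer only a brief derivation, in which one identity handles parameters on both sides of the selected one.

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:iAT} defines the method and contains the complete proof of the main result. Section~\ref{sec:end} concludes, and Appendix~\ref{sec:app} deals with Hilbert spaces.

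\section{Preliminary notation and assumptions}\label{sec:pre}

The setting is that of \cite{BDFR}. Discretizing \eqref{eq:model} on an $n$-dimensional subspace $\X_n\subset\X$ produces a nonzero, possibly singular, matrix $T_n\in\R^{n\times n}$ and vectors $y_n,y_n^\delta\in\R^n$ with
\[
\|y_n-y_n^\delta\|_2\le\delta .
\]
We write $\xd_n\coloneqq T_n^\dagger y_n$, and $\sigma$ denotes the smallest positive singular value of $T_n$. Thus $\xd_n\in\Rg(T_n^*)$, and $T_n\xd_n$ is the orthogonal projection of $y_n$ onto $\Rg(T_n)$.

Elements of $\X_n$ are identified with their coordinate vectors. To return from $\R^n$ to $\X$, and for no other purpose, we use two hypotheses from \cite{BDFR}:
\begin{align}
\|\xd-\xd_n\|_\X&\le f(n),\qquad\text{where } f(n)\to0\text{ as }n\to\infty,\tag{H1}\label{H1}\\
\|x_n\|_\X&\le c_{\max}\|x_n\|_2\qquad\text{for all }x_n\in\X_n.\tag{H2}\label{H2}
\end{align}

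\section{The iterated Arnoldi-Tikhonov method}\label{sec:iAT}

\subsection{The Arnoldi approximation}

Starting from $y_n^\delta$, the Arnoldi process gives after $\ell$ steps a decomposition $T_nV_{n,\ell}=V_{n,\ell+1}H_{\ell+1,\ell}$, in which the matrices $V_{n,\ell}$ and $V_{n,\ell+1}$ have orthonormal columns. The Arnoldi approximation of $T_n$ is
\[
B\coloneqq T_n^{(\ell)}=V_{n,\ell+1}H_{\ell+1,\ell}V_{n,\ell}^*=T_nV_{n,\ell}V_{n,\ell}^* .
\]
Let $h_\ell$ be an upper bound for its error. All that we need to know about $B$ is
\begin{equation}\label{eq:B}
\Rg(B)\subset\Rg(T_n),\qquad \|T_n-B\|_2\le h_\ell .
\end{equation}
Let $\mathcal R_\ell$ be the orthogonal projector onto $\Rg(B)$, and put $g\coloneqq\mathcal R_\ell y_n^\delta$. The inclusion in \eqref{eq:B} gives $\mathcal R_\ell y_n=\mathcal R_\ell T_n\xd_n$. Hence $g-B\xd_n=\mathcal R_\ell(y_n^\delta-y_n)+\mathcal R_\ell(T_n-B)\xd_n$, and
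\begin{equation}\label{eq:data}
\|g-B\xd_n\|_2\le\delta+h_\ell\|\xd_n\|_2 .
\end{equation}

\subsection{Definition of the iAT method}

Fix an integer $i\ge1$. For $\alpha>0$, the iAT solution is $\xiat\coloneqq z_i$, where
\[
z_0=0,\qquad (B^*B+\alpha I)z_k=B^*y_n^\delta+\alpha z_{k-1},\quad k=1,\dots,i.
\]
Put $S_\alpha\coloneqq\alpha(BB^*+\alpha I)^{-1}$. Since $B^*y_n^\delta=B^*g$, the recursion reads $\alpha(z_k-z_{k-1})=B^*(g-Bz_k)$. Multiplying by $B$ gives $g-Bz_k=S_\alpha(g-Bz_{k-1})$. Therefore
\begin{equation}\label{eq:res}
z_i\in\Rg(B^*),\qquad g-Bz_i=S_\alpha^ig .
\end{equation}

Given constants $C,E>0$, the parameter choice rule of \cite{BDFR} takes $\alpha$ to be the solution of
\begin{equation}\label{eq:rule}
\langle S_\alpha^{2i+1}g,g\rangle=\tau^2,\qquad \tau\coloneqq Eh_\ell+C\delta .
\end{equation}
In \cite{BDFR} the left-hand side is evaluated through a singular value decomposition of $H_{\ell+1,\ell}$, and the constants are $C=1$ and $E=\|\xd_n\|_2$. For $0\neq g\in\Rg(B)$, the left-hand side increases strictly and continuously from $0$ to $\|g\|_2^2$ as $\alpha$ runs through $(0,\infty)$. So \eqref{eq:rule} has a unique solution exactly when $0<\tau<\|g\|_2$, which we assume.

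\subsection{Convergence results}

\begin{theorem}\label{thm:main}
Let $h_\ell<\sigma$, and let $\alpha$ solve \eqref{eq:rule}. Then
\[
\|\xd_n-\xiat\|_2\le
\frac{\|y_n^\delta\|_2^{\frac1{2i+1}}\,\tau^{\frac{2i}{2i+1}}+\delta+2h_\ell\|\xd_n\|_2}{\sigma-h_\ell}.
\]
\end{theorem}

\begin{proof}
Let $s_j>0$ be the eigenvalues of $S_\alpha$, and let $g_j$ be the coordinates of $g$ in an orthonormal eigenbasis. By H\"older's inequality and \eqref{eq:rule},
\[
\|S_\alpha^ig\|_2^2=\sum_js_j^{2i}g_j^2
\le\Bigl(\sum_js_j^{2i+1}g_j^2\Bigr)^{\frac{2i}{2i+1}}\Bigl(\sum_jg_j^2\Bigr)^{\frac1{2i+1}}
=\Bigl(\tau^{\frac{2i}{2i+1}}\|g\|_2^{\frac1{2i+1}}\Bigr)^2 .
\]
By \eqref{eq:data}, \eqref{eq:res}, and $\|g\|_2\le\|y_n^\delta\|_2$, the error $e\coloneqq\xd_n-z_i$ thus satisfies
\begin{equation}\label{eq:Be}
\|Be\|_2\le\|y_n^\delta\|_2^{\frac1{2i+1}}\tau^{\frac{2i}{2i+1}}+\delta+h_\ell\|\xd_n\|_2 .
\end{equation}

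Let $P$ be the orthogonal projector onto $\ker(B)$. For $v\in\Rg(B)\subset\Rg(T_n)$ we have $\|B^*v\|_2\ge\|T_n^*v\|_2-h_\ell\|v\|_2\ge(\sigma-h_\ell)\|v\|_2$. So the positive singular values of $B$ are at least $\sigma-h_\ell$, and
\[
\|(I-P)e\|_2\le\frac{\|Be\|_2}{\sigma-h_\ell}.
\]
Next, write $\xd_n=T_n^*u$ with $\|u\|_2\le\|\xd_n\|_2/\sigma$. Since $PB^*=0$ and $z_i\in\Rg(B^*)$,
\[
\|Pe\|_2=\|P(T_n-B)^*u\|_2\le\frac{h_\ell\|\xd_n\|_2}{\sigma-h_\ell}.
\]
Add the last two bounds and insert \eqref{eq:Be}.
\end{proof}

The next statement contains \cite[Proposition~2 and Corollary~3]{BDFR}. There, as here, the discretization is fixed, while $y_n^\delta$ and $\ell$ may vary.

\begin{corollary}\label{cor:main}
Fix $T_n$, $y_n$, $i$, and any $C,E>0$, for instance $C=1$ and $E=\|\xd_n\|_2$. Let $\alpha$ solve \eqref{eq:rule}. Then, as $h_\ell+\delta\to0$,
\begin{equation}\label{eq:rate}
\|\xd_n-\xiat\|_2=O\bigl((h_\ell+\delta)^{\frac{2i}{2i+1}}\bigr).
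\end{equation}
In particular, if $\xd_n=(T_n^*T_n)^\nu w_n$ and $\gamma_\ell\coloneqq\|(I-\mathcal R_\ell)T_n\|_2$, then
\[
\|\xd_n-\xiat\|_2=
\begin{cases}
o(1),&\nu=0,\\
o\bigl((h_\ell+\delta)^{\frac{2\nu i}{2\nu i+1}}\bigr)+O(\gamma_\ell^{2\nu}\|w_n\|_2),&0<\nu<1,\\
O\bigl((h_\ell+\delta)^{\frac{2i}{2i+1}}\bigr)+O(\gamma_\ell\|(I-\mathcal R_\ell)T_nw_n\|_2),&\nu=1,
\end{cases}
\]
and the terms containing $\gamma_\ell$ can be omitted. If $h_\ell=O(\delta)$, then $\|\xd_n-\xiat\|_2=O(\delta^{\frac{2i}{2i+1}})$, and under \eqref{H1} and \eqref{H2},
\[
\|\xd-\xiat\|_\X\le f(n)+O\bigl(\delta^{\frac{2i}{2i+1}}\bigr)\qquad\text{as }\delta\to0 .
\]
\end{corollary}

\begin{proof}
Eventually $h_\ell\le\sigma/2$. Moreover, $\|y_n^\delta\|_2\le\|y_n\|_2+\delta$ and $\tau=O(h_\ell+\delta)$, so Theorem~\ref{thm:main} gives \eqref{eq:rate}. The three cases follow because $\frac{2\nu i}{2\nu i+1}<\frac{2i}{2i+1}$ for $0\le\nu<1$. The last bound is the triangle inequality.
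\end{proof}

\begin{remark}
The proof uses only \eqref{eq:B}, and $T_n$ need not be square. The Golub-Kahan approximation also has the form $T_nV_\ell V_\ell^*$, so \cite[Proposition~5 and Corollary~6]{GK} follow as well.
\end{remark}

\begin{remark}
The constant in \eqref{eq:rate} depends on $n$ through $\sigma$. The bound \eqref{eq:free} below does not involve $\sigma$, and has an exponent that depends on the smoothness of $\xd_n$.
\end{remark}

\section{Conclusion and extensions}\label{sec:end}

On a fixed discretization, the rate $2i/(2i+1)$ of the iAT method comes from interpolation between two moments of the data. It requires no source condition and no lower bound on the positive constants $C$ and $E$. Smoothness matters only when the singular values are allowed to approach zero, as they are in the appendix. We have not examined the variant suggested in \cite{BDFR} in which $E$ is computed from the approximate solution.

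\appendix
\numberwithin{equation}{section}
\section{Appendix}\label{sec:app}

We now adopt the Hilbert space setting of \cite[Appendix~A]{BDFR}. Let $Q_m$ be orthogonal projectors onto finite-dimensional subspaces $W_m\neq\{0\}$ of $\overline{\Rg(T)}$, converging pointwise to $I$ on $\overline{\Rg(T)}$. Let $T_h\colon\X\to\Y$ be bounded, and assume that
\begin{equation}\label{C}\tag{C}
\Rg(Q_mT_h)=W_m,\qquad\|Q_m(T-T_h)\|\le h,\qquad\|Q_m(y-y^\delta)\|\le\delta .
\end{equation}
Put $A\coloneqq Q_mT$, $B\coloneqq Q_mT_h$, $g\coloneqq Q_my^\delta$, and $\tau\coloneqq Eh+C\delta$. Throughout the appendix, $C\ge1$, $E\ge\|\xd\|$, and $0<\tau<\|g\|$. Since $Q_my=A\xd$, the vector $\xi\coloneqq g-B\xd$ and the operators satisfy
\begin{equation}\label{eq:basic}
\|A-B\|\le h,\qquad\|\xi\|\le\delta+h\|\xd\|\le\tau .
\end{equation}

For $\beta>0$ and a bounded operator $K$, let $M_\beta(K)\coloneqq\beta(K^*K+\beta I)^{-1}$, and write $S_\beta\coloneqq M_\beta(B^*)$ as before. The $i$th Tikhonov iterate is
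\[
x_\beta\coloneqq\sum_{k=1}^i\beta^{k-1}(B^*B+\beta I)^{-k}B^*g ,
\]
and $g-Bx_\beta=S_\beta^ig$ as in \eqref{eq:res}. The function $d(\beta)\coloneqq\|S_\beta^{i+1/2}g\|$ is increasing, and the rule \eqref{eq:rule} selects the $\alpha$ with $d(\alpha)=\tau$.

\subsection{Error estimates}

\begin{alemma}\label{lem:apriori}
For every $\beta>0$,
\begin{equation}\label{eq:apriori}
\|M_\beta(A)^i-M_\beta(B)^i\|\le\frac{ih}{\sqrt\beta},\qquad
\|\xd-x_\beta\|\le\|M_\beta(A)^i\xd\|+\frac{3i\tau}{2\sqrt\beta}.
\end{equation}
\end{alemma}

\begin{proof}
We use $\|M_\beta(K)\|\le1$ and $\|(K^*K+\beta I)^{-1}K^*\|\le1/(2\sqrt\beta)$. The resolvent identity
\[
M_\beta(B)-M_\beta(A)=\beta(B^*B+\beta I)^{-1}\bigl[B^*(A-B)+(A-B)^*A\bigr](A^*A+\beta I)^{-1}
\]
gives $\|M_\beta(B)-M_\beta(A)\|\le h/\sqrt\beta$, and telescoping gives the first bound. The second follows from the first, from \eqref{eq:basic}, and from
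\begin{equation}\label{eq:split}
\xd-x_\beta=M_\beta(B)^i\xd-\sum_{k=1}^iM_\beta(B)^{k-1}(B^*B+\beta I)^{-1}B^*\xi ,
\end{equation}
which is obtained by inserting $g=B\xd+\xi$ into $x_\beta$ and summing a geometric series.
\end{proof}

\subsection{The parameter choice method}

\begin{aproposition}\label{prop:oracle}
Let $d(\alpha)=\tau$. Then $\|\xd-x_\alpha\|\le\|\xd-x_\beta\|$ for $\beta\ge\alpha$, and
\begin{equation}\label{eq:oracle}
\|\xd-x_\alpha\|\le\|M_\beta(A)^i\xd\|+\frac{4i\tau}{\sqrt\beta}\qquad\text{for every }\beta>0 .
\end{equation}
\end{aproposition}

\begin{proof}
Use the variable $s=1/\beta$. Then $x_\beta=\varphi_s(B^*B)B^*g$ with $\varphi_s(\lambda)=(1-(1+s\lambda)^{-i})/\lambda$, so $dx_\beta/ds=iB^*S_\beta^{i+1}g$. Also $B(x_\beta-\xd)=\xi-S_\beta^ig$. Hence $F(s)\coloneqq\|x_\beta-\xd\|^2$ satisfies
\[
F'(s)=2i\langle\xi,S_\beta^{i+1}g\rangle-2i\,d(\beta)^2,
\qquad\text{where}\quad|\langle\xi,S_\beta^{i+1}g\rangle|\le\tau\,d(\beta).
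\]
For $\beta\ge\alpha$ we have $d(\beta)\ge\tau$, so $F'\le0$. This is the first claim. For $\beta\le\alpha$ we have $d(\beta)\le\tau$, so $F'\ge-4i\tau^2$. In both cases $F(1/\alpha)\le F(s)+4i\tau^2s$. Take square roots and apply \eqref{eq:apriori}, noting that $3i/2+2\sqrt i\le4i$.
\end{proof}

Now let $\xd=(T^*T)^\nu w$ with $w\in\ker(T)^\perp$ and $0\le\nu\le1$. Here $w\ne0$, since otherwise $\|g\|\le\tau$ by \eqref{eq:basic}. Let $\mu_m$ be the smallest positive eigenvalue of $A^*A$, let $\gamma_m\coloneqq\|(I-Q_m)T\|$, and put
\[
\Gamma_m\coloneqq\begin{cases}0,&\nu=0,\\ \gamma_m^{2\nu}\|w\|,&0<\nu<1,\\ \gamma_m\|(I-Q_m)Tw\|,&\nu=1.\end{cases}
\]
Limits are taken as $m\to\infty$ and $h+\delta\to0$, with $T$, $y$, $i$, $C$, and $E$ fixed. In particular, $\tau$ and $h+\delta$ have the same order.

\begin{atheorem}\label{thm:hilbert}
Assume \eqref{C}, let $\xd=(T^*T)^\nu w$ as above, and let $d(\alpha)=\tau$.
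\begin{enumerate}
\item[(a)] If $0\le\nu<1$, then $\|\xd-x_\alpha\|\le o\bigl(\tau^{\frac{2\nu}{2\nu+1}}\bigr)+\Gamma_m$.
\item[(b)] If $0<\nu\le1$, then $\|\xd-x_\alpha\|\le(1+4i)\bigl(\mu_m^{\nu-i}\|w\|\bigr)^{\frac1{2i+1}}\tau^{\frac{2i}{2i+1}}+\Gamma_m$.
\item[(c)] If $0<\nu<1$, $C>1$, $E>(i+1)\|\xd\|$, and $\alpha=o(\mu_m^q)$ with $q\coloneqq\frac{i-\nu}{i(1-\nu)}$, then
\[
\|\xd-x_\alpha\|=o\bigl(\tau^{\frac{2i\nu}{2i\nu+1}}\bigr)+O(\Gamma_m).
\]
\end{enumerate}
\end{atheorem}

\begin{proof}
We first show that $\|\xd-(A^*A)^\nu w\|\le\Gamma_m$. This is trivial for $\nu=0$, and for $\nu=1$ it follows from $T^*T-A^*A=T^*(I-Q_m)T$. The same identity gives $A^*A\le T^*T\le A^*A+\gamma_m^2I$. For $0<\nu<1$, the L\"owner-Heinz inequality states that $0\le G\le H$ implies $G^\nu\le H^\nu$; see \cite{Ped}. It yields the standard bound
\[
0\le(T^*T)^\nu-(A^*A)^\nu\le(A^*A+\gamma_m^2I)^\nu-(A^*A)^\nu\le\gamma_m^{2\nu}I .
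\]
With $b(\beta)\coloneqq\|M_\beta(A)^i(A^*A)^\nu w\|$, we conclude that $\|M_\beta(A)^i\xd\|\le b(\beta)+\Gamma_m$. By \eqref{eq:oracle},
\begin{equation}\label{eq:master}
\|\xd-x_\alpha\|\le b(\beta)+\Gamma_m+\frac{4i\tau}{\sqrt\beta}\qquad\text{for every }\beta>0 .
\end{equation}
It remains to choose $\beta$.

(a) For $\beta\le\beta_0$ we have $\beta^{-\nu}b(\beta)\le\|M_\beta(A)^{i-\nu}w\|\le\|M_{\beta_0}(A)^{i-\nu}w\|$. The operators $A^*A=T^*Q_mT$ are uniformly bounded and converge pointwise to $T^*T$. By polynomial approximation, the last norm therefore tends to $\|M_{\beta_0}(T)^{i-\nu}w\|$ as $m\to\infty$. This limit tends to $0$ with $\beta_0$, because $w\perp\ker(T)$. So $b(\beta)=o(\beta^\nu)$ as $\beta\to0$ and $m\to\infty$. Taking $\beta=L\tau^{2/(2\nu+1)}$ in \eqref{eq:master} gives
\[
\limsup\ \tau^{-\frac{2\nu}{2\nu+1}}\bigl(\|\xd-x_\alpha\|-\Gamma_m\bigr)\le4i/\sqrt L ,
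\]
and $L>0$ is arbitrary.

(b) Since $\nu>0$, only eigenvalues $\lambda\ge\mu_m$ of $A^*A$ contribute to $b(\beta)$. Hence
\begin{equation}\label{eq:gap}
b(\beta)\le a\beta^i,\qquad a\coloneqq\mu_m^{\nu-i}\|w\|.
\end{equation}
Take $\beta=(\tau/a)^{2/(2i+1)}$ in \eqref{eq:master}.

(c) By hypothesis, $\varepsilon\coloneqq a\,\alpha^{i(1-\nu)}=(\alpha/\mu_m^q)^{i(1-\nu)}\|w\|$ tends to $0$. By \eqref{eq:gap}, $b(\beta)\le\varepsilon\beta^{i\nu}$ whenever $\beta\le\alpha$. Choose $\beta=(\tau/\varepsilon)^{2/(2i\nu+1)}$, so that
\[
\kappa\coloneqq\varepsilon\beta^{i\nu}=\tau/\sqrt\beta=\varepsilon^{\frac1{2i\nu+1}}\tau^{\frac{2i\nu}{2i\nu+1}}=o\bigl(\tau^{\frac{2i\nu}{2i\nu+1}}\bigr).
\]
If $\beta\le\alpha$, then \eqref{eq:master} bounds the error by $(1+4i)\kappa+\Gamma_m$.

If $\beta>\alpha$, then $b(\alpha)\le\kappa$, and we bound $\tau/\sqrt\alpha$ in the usual way; compare \cite[Lemma~3.1]{JM}. From $S_\alpha^iB=BM_\alpha(B)^i$ and $\|S_\alpha^{1/2}B\|\le\sqrt\alpha$ we get
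\begin{equation}\label{eq:dbound}
\tau=d(\alpha)\le\|\xi\|+\sqrt\alpha\,\|M_\alpha(B)^i\xd\|.
\end{equation}
By \eqref{eq:basic} and \eqref{eq:apriori}, the right-hand side is at most $\delta+(i+1)h\|\xd\|+\sqrt\alpha(\kappa+\Gamma_m)$. Thus $c\tau/\sqrt\alpha\le\kappa+\Gamma_m$, where $c\coloneqq1-\max\{1/C,(i+1)\|\xd\|/E\}>0$. Now \eqref{eq:master}, with $\alpha$ in place of $\beta$, bounds the error by $(1+4i/c)(\kappa+\Gamma_m)$.
\end{proof}

Let us compare this with \cite[Theorem~A.7]{BDFR}. In addition to \eqref{C}, that theorem assumes
\begin{equation}\label{eq:old}
C>1,\quad E>(2i+1)\|\xd\|,\quad\gamma_m=o(\mu_m^p),\quad\sqrt\alpha=o(\mu_m^p),\qquad p\coloneqq\frac{\nu(i-1)}{1-\nu}.
\end{equation}
It asserts that
\begin{equation}\label{eq:claim}
\|\xd-x_\alpha\|=o\bigl((h+\delta)^{\frac{2i\nu}{2i\nu+1}}\bigr)+O(\Gamma_m),
\end{equation}
with $O$ in place of $o$ when $\nu=1$. Put $\nu_i\coloneqq i/(2i^2-2i+1)$. For $0<\nu<1$, the inequality $2p\ge q$ is equivalent to $\nu\ge\nu_i$. There are four cases.
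\begin{itemize}
\item If $\nu=0$ or $i=1$, then \eqref{eq:claim} follows from (a) and (b).
\item If $i\ge2$ and $\nu_i\le\nu<1$, then \eqref{eq:old} implies $\alpha=o(\mu_m^q)$, because $\mu_m\le\|T\|^2$. So \eqref{eq:claim} follows from (c).
\item If $i\ge2$ and $0<\nu<\nu_i$, then \eqref{eq:old} does not imply \eqref{eq:claim}, by the example below. Part (c) restores \eqref{eq:claim} under the condition $\alpha=o(\mu_m^q)$.
\item If $i\ge2$ and $\nu=1$, then $p$ is undefined. Part (b) gives \eqref{eq:claim} when $\inf_m\mu_m>0$. The example shows that it can fail otherwise.
\end{itemize}

\begin{aexample}
Let $i\ge2$, $0<\nu\le1$, and $1<r<q$, where $q=\infty$ if $\nu=1$. Such an $r$ exists because $q>1$. Let $\X=\Y=\ell^2$, with standard basis $(u_j)_{j\geq1}$, and set
\[
Tu_j=\sqrt{\lambda_j}\,u_j,\qquad\lambda_j=\exp(-j!),\qquad w=\sum_j\frac{u_j}{j},\qquad W_m=\operatorname{span}\{u_1,\dots,u_m\}.
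\]
Take $\xd=(T^*T)^\nu w$, $T_h=T$, $h=0$, $y^\delta=y=T\xd$, and any $C>1$ and $E>(2i+1)\|\xd\|$. Then $\mu_m=\lambda_m$ and $\gamma_m=\mu_m^{(m+1)/2}$, so $\gamma_m$ tends to zero faster than every power of $\mu_m$. Put $\alpha=\mu_m^r$ and define $\delta\coloneqq d(\alpha)/C$. Then \eqref{C} holds, and the rule selects this $\alpha$.

Here $B=A$ and $\xi=0$, so by \eqref{eq:split} the error is $e_m\coloneqq\|\xd-x_\alpha\|=\|M_\alpha(A)^i\xd\|$. Since $\alpha\le\mu_m$, the $m$th coordinate alone gives
\[
e_m\ge2^{-i}m^{-1}\mu_m^{\nu+(r-1)i}.
\]
The inequality $r<q$ means that $\nu+(r-1)i<ri\nu$. Therefore $\alpha^{i\nu}=o(e_m)$, and also $\Gamma_m=o(e_m)$. By \eqref{eq:dbound}, $\delta\le\sqrt\alpha\,e_m$. Hence $\delta\to0$ and $\delta^{2i\nu}\le\alpha^{i\nu}e_m^{2i\nu}=o(e_m^{2i\nu+1})$. Altogether,
\[
\delta^{\frac{2i\nu}{2i\nu+1}}+\Gamma_m=o(e_m),
\]
which contradicts \eqref{eq:claim}. If $\nu<\nu_i$, we may take $r>2p$, and then all of \eqref{eq:old} holds. Since $r$ may be arbitrarily close to $q$, the exponent $q$ in Theorem~\ref{thm:hilbert}(c) cannot be lowered when $i\ge2$.
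\end{aexample}

\subsection{Other convergence rates}

Lemma~\ref{lem:apriori} and Proposition~\ref{prop:oracle} use the operator $A$ only through \eqref{eq:basic}. By \eqref{eq:B} and \eqref{eq:data}, they apply in the setting of Section~\ref{sec:iAT} with $A=T_n$, provided that $C\ge1$ and $E\ge\|\xd_n\|_2$. The first claim of Proposition~\ref{prop:oracle} is then \cite[Proposition~1]{BDFR}.

Suppose in addition that $\xd_n=(T_n^*T_n)^\nu w_n$, with $\|w_n\|_2\le\rho$ and $0<\nu\le i$. Then $\|M_\beta(T_n)^i\xd_n\|_2\le\rho\beta^\nu$, and \eqref{eq:oracle} with $\beta=(\tau/\rho)^{2/(2\nu+1)}$ gives
\begin{equation}\label{eq:free}
\|\xd_n-\xiat\|_2\le(1+4i)\,\rho^{\frac1{2\nu+1}}\,(Eh_\ell+C\delta)^{\frac{2\nu}{2\nu+1}} .
\end{equation}
This bound does not require $h_\ell<\sigma$, and the factor $1+4i$ is independent of $n$ and $\ell$.

\end{document}
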